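# A direct proof of the Georgiou–Lindquist theorems on ARMA approximation, with a corrected covariance condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Georgiou and Lindquist approximate a scalar spectral density $\Phi$ by a ratio $P/Q$ of nonnegative trigonometric polynomials of bounded degrees, minimizing the normalized Kullback-Leibler divergence of $P$ from $Q\Phi$. We give short proofs of their theorem on existence and uniqueness and of their optimality conditions, assuming only that $\Phi$ and $\log\Phi$ are integrable. The proofs use one identity for the divergence, Fatou's lemma and monotone convergence, and need no regularization or multiplier theorem. One clause of the original conditions, that every minimizer matches the covariance lags, is false, as an example with one pole and one zero shows. We prove that clause when $P$ and $Q$ have no common zero on the unit circle, and in general we prove it with a slack term. All other assertions of the two theorems are proved in full.

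## I. INTRODUCTION

Fitting poles and zeros to a power spectrum usually leads to a nonconvex problem. Georgiou and Lindquist [1] avoid this by comparing $P$ with $Q\Phi$ rather than $P/Q$ with $\Phi$. Their main result has two parts. Theorem 1 of [1] describes the set of minimizers, and Theorem 3 of [1] gives optimality conditions in terms of covariance lags and cepstral coefficients. These conditions tie the problem to the moment matching method of Byrnes, Enqvist and Lindquist [2], [3].

The proof in [1] is indirect. It adds Enqvist's logarithmic barrier [4], shows that the regularized minimizer is interior, removes the barrier in a limit, and then solves a Lagrange dual problem. The statements on nonuniqueness are deduced last, from the optimality conditions. The closest later work is that of Ringh, Karlsson and Lindquist [5], who study the matching problem in several variables by means of coercivity estimates and multipliers in a space of measures.

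In the present paper the two parts are proved directly. The first requires no optimality conditions at all. The second requires a single one-sided derivative, computed in the same way at interior and boundary points. The divergence identities and the monotone convergence argument are adapted from Csiszár's treatment of $I$-projections [6].

Theorem 3 of [1] cannot be proved exactly as stated, because its claim of covariance matching fails for some $\Phi$. Our Theorem 3 corrects this one clause and retains the others. Our Theorem 1 contains Theorem 1 of [1] and removes one of its hypotheses. Numbers in references to [1] are those of the preprint version.

In Section II we set up the problem and record the basic identity. In Section III we prove Theorem 1 and state the optimality conditions, whose proof occupies Section IV. Section V discusses the relation to earlier work, and Section VI contains the counterexample.

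## II. THE APPROXIMATION PROBLEM

All integrals are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$. A *spectral density* is an almost everywhere positive function that is integrable and has an integrable logarithm. We fix a spectral density $\Phi$ and integers $m,n\ge0$, and put

$$r_k:=\int\Phi\cos k\theta,\qquad c_k:=\int\log\Phi\,\cos k\theta .$$

By a *polynomial* we mean a real cosine polynomial $P=\sum_k p_k\cos k\theta$. This is an ordinary polynomial of the same degree in $\cos\theta$, and divisibility is understood in that sense. If $P\ge0$ is not identically zero, it has finitely many zeros, each of finite order, so $\log P$ is integrable.

For almost everywhere positive functions $F$ and $G$, let

$$D(F\|G):=\int\Big(F\log\frac FG-F+G\Big).$$

The integrand is nonnegative and vanishes only where $F=G$. If $\int F=\int G=1$, this is the usual Kullback-Leibler divergence.

Let $\mathcal K$ be the convex set of pairs $(P,Q)$ of nonnegative polynomials with

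$$\deg P\le m,\quad \int P=1,\qquad \deg Q\le n,\quad\int Q\Phi=1 .$$

The problem of [1] is to minimize over $\mathcal K$ the finite-valued functional

$$\mathbb S(P,Q):=D(P\|Q\Phi)=\int P\log\frac{P}{Q\Phi}.$$

We write $\mathcal S$ for the set of minimizers.

Suppose that $(A,B)\in\mathcal K$, that $\Psi>0$ almost everywhere, and that $\log\Psi$ and $B\Psi$ are integrable. Then

$$\mathbb S(A,B)=D(A\|B\Psi)+\int A\log\frac\Psi\Phi+\int B(\Phi-\Psi),\tag{1}$$

since the integrands on the two sides agree pointwise when $\mathbb S(A,B)$ is written as $D(A\|B\Phi)$. The first term on the right is nonnegative, and the other two are linear in $(A,B)$.

## III. MINIMIZERS AND OPTIMALITY CONDITIONS

As in [1], a pair $(P,Q)$ has *maximal degree* if $\deg P=m$ or $\deg Q=n$. We write $P>0$ when $P$ is positive on the whole circle.

**Theorem 1:** The set $\mathcal S$ has the following properties.

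- (i) It is nonempty.
- (ii) All of its elements have the same ratio $P/Q$.
- (iii) If it contains a coprime pair of maximal degree, then that pair is its only element.
- (iv) If it contains a pair that is not of maximal degree, then it is infinite.
- (v) If it contains a pair $(P,Q)$ that is not coprime and has $P>0$, then it is infinite.

In [1], statement (iv) carries the additional hypothesis $P>0$.

**Lemma 2:** The set $\mathcal K$ is nonempty and compact, and $\mathbb S$ is lower semicontinuous on it.

*Proof:* The set $\mathcal K$ is closed and contains $(1,1/r_0)$. It is bounded because $\int|P|$ and $\int|Q|\Phi$ are norms on finite-dimensional spaces, and both equal one on $\mathcal K$. If $(P_j,Q_j)\to(P,Q)$ in $\mathcal K$, the nonnegative integrands of $D(P_j\|Q_j\Phi)$ converge almost everywhere to that of $D(P\|Q\Phi)$. Fatou's lemma gives lower semicontinuity. ∎

*Proof of Theorem 1:* Statement (i) follows from Lemma 2.

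For (ii), let $(P,Q)$ be the midpoint of two minimizers $(P_1,Q_1)$ and $(P_2,Q_2)$, and put $\Psi:=P/Q$. Since $Q_j\Psi\le2P$, identity (1) applies to all three pairs. The linear terms cancel and $D(P\|Q\Psi)=0$, so

$$D(P_1\|Q_1\Psi)+D(P_2\|Q_2\Psi)=\mathbb S(P_1,Q_1)+\mathbb S(P_2,Q_2)-2\,\mathbb S(P,Q)\le0 .$$

Hence $P_1/Q_1=\Psi=P_2/Q_2$.

For (iii) we argue as in [1]. If $(P,Q)\in\mathcal S$ is coprime, then by (ii) every minimizer is $(PF,QF)$ for some polynomial $F$. Maximal degree forces $F$ to be constant, and $\int PF=1$ gives $F=1$.

In both (iv) and (v) we can write $(P,Q)=(P_0F,Q_0F)$ with $F>0$ and

$$\deg F\le d,\qquad \deg P_0+d\le m,\qquad \deg Q_0+d\le n$$

for some $d\ge1$. In (iv), take $F=1$ and $d=1$. In (v), take a nonconstant common factor $F$ and $d=\deg F$. This factor has no zero on the circle because $P>0$, so its sign can be chosen positive.

Since $d\ge1$, there is a polynomial $E\ne0$ of degree at most $d$ with $\int P_0E=0$. Put $\alpha:=\int P_0E\log\frac{P}{Q\Phi}$ and $\beta:=\int Q_0E\Phi$. For small $|t|$, the pairs

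$$(P_t,Q_t):=\Big(P_0(F+tE),\ \frac{Q_0(F+tE)}{1+\beta t}\Big)$$

are distinct elements of $\mathcal K$, and their ratios are $(1+\beta t)P/Q$. Therefore

$$\mathbb S(P_t,Q_t)=\mathbb S(P,Q)+\alpha t+\log(1+\beta t).$$

This function of $t$ is concave and has a minimum at the interior point $t=0$, so it is constant. All these pairs thus belong to $\mathcal S$. ∎

We turn to the optimality conditions. For $g=(g_0,\dots,g_d)\in\mathbb R^{d+1}$, let $T_g:=(g_{|j-l|})_{j,l=0}^d$, and for $A=\sum_{k=0}^d a_k\cos k\theta$, let $\langle g,A\rangle:=\sum_k g_ka_k$.

By the Fejér–Riesz theorem [7], the nonnegative polynomials of degree at most $d$ are exactly the functions $A=|\sum_{j=0}^d b_je^{ij\theta}|^2$ with $b\in\mathbb R^{d+1}$. For such an $A$ we have $\langle g,A\rangle=b^{\mathsf T}T_gb$. Thus

$$T_g\succeq0\iff\langle g,A\rangle\ge0\ \text{ for all }A\ge0\text{ of degree at most }d.\tag{2}$$

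Let $\Psi$ be a spectral density, $g\in\mathbb R^{m+1}$ and $h\in\mathbb R^{n+1}$. We call the triple $(\Psi,g,h)$ *admissible* if $T_g\succeq0$, $T_h\succeq0$, and

$$\int\Psi\cos k\theta=r_k-h_k,\qquad k=0,\dots,n,\tag{3}$$

$$\int\log\Psi\,\cos k\theta=c_k+g_k,\qquad k=1,\dots,m.\tag{4}$$

Its *value* is

$$\mathbb J(\Psi,g):=\int\log\Psi-c_0-g_0 .$$

**Theorem 3:** Let $(P,Q)\in\mathcal S$ and $\Psi:=P/Q$.

- (i) There are vectors $g$ and $h$, the same for all minimizers, such that $(\Psi,g,h)$ is admissible and
$$\mathbb S(P,Q)=\mathbb J(\Psi,g),\qquad\langle g,P\rangle=\langle h,Q\rangle=0 .$$
In particular, $g_0=-\sum_{k=1}^mp_kg_k$.
- (ii) This triple is the unique maximizer of $\mathbb J$ among all admissible triples, densities being identified when they agree almost everywhere.
- (iii) Every zero of $Q$ on the circle is a zero of $P$. If $P$ and $Q$ have no common zero on the circle, for instance if they are coprime, then $h=0$, so the covariance lags are matched exactly. If $P>0$, then $h=0$ and $g=0$, so the cepstral coefficients $c_1,\dots,c_m$ are matched as well.

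Conversely, any pair in $\mathcal K$ whose ratio satisfies (3) and (4) with $h=0$ and $g=0$ belongs to $\mathcal S$.

Holding $\Psi=P/Q$ fixed in (ii) shows that $g$ is the unique maximizer of $\int\log(P/Q)-g_0$ subject to (4) and $T_g\succeq0$, which is the characterization given in [1]. The only assertion of [1, Theorem 3] missing here is that $h=0$ for every $\Phi$. It is refuted in Section VI.

## IV. PROOF OF THEOREM 3

**Lemma 4:** Let $(P,Q)\in\mathcal S$, $\Psi:=P/Q$ and $s:=\mathbb S(P,Q)$. Then, for every $(A,B)\in\mathcal K$,

$$\int A\log\frac\Psi\Phi\ge s\qquad\text{and}\qquad\int B\Psi\le1,\tag{5}$$

with equality in both when $(A,B)=(P,Q)$.

*Proof:* The equalities follow from the definitions. Let $(P_t,Q_t):=(1-t)(P,Q)+t(A,B)$ for $0\le t\le1$. The function $x\log(x/y)$ is smooth and jointly convex for $x,y>0$. Hence, for almost every $\theta$,

$$\varphi(t):=P_t\log\frac{P_t}{Q_t\Phi}$$

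is smooth and convex in $t$. As $t\downarrow0$, the quotients $(\varphi(t)-\varphi(0))/t$ therefore decrease to

$$\varphi'(0)=(A-P)\log\frac\Psi\Phi+A-B\Psi .$$

Each quotient is integrable, and its integral is nonnegative because $(P,Q)$ is a minimizer. By monotone convergence $\int\varphi'(0)\ge0$, that is,

$$\Big(\int A\log\frac\Psi\Phi-s\Big)+\Big(1-\int B\Psi\Big)\ge0 .$$

The pairs $(A,Q)$ and $(P,B)$ also lie in $\mathcal K$. Applying the last inequality to each of them gives (5). ∎

*Proof of Theorem 3:* Whenever a spectral density $\Psi$ satisfies (3) and (4), we have for all $(A,B)\in\mathcal K$

$$\int A\log\frac\Psi\Phi=\mathbb J(\Psi,g)+\langle g,A\rangle,\qquad\int B(\Phi-\Psi)=\langle h,B\rangle,\tag{6}$$

where we have used $a_0=1$. Identity (1) then reads

$$\mathbb S(A,B)-\mathbb J(\Psi,g)=D(A\|B\Psi)+\langle g,A\rangle+\langle h,B\rangle .\tag{7}$$

For an admissible triple, all three terms on the right are nonnegative by (2).

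(i) Taking $B=1/r_0$ in (5) shows that $\Psi=P/Q$ is integrable, so it is a spectral density. Define $h$ by (3), $g_1,\dots,g_m$ by (4), and $g_0$ by $\mathbb J(\Psi,g)=s$. By Theorem 1(ii), these do not depend on the minimizer. In view of (6), Lemma 4 says that $\langle g,A\rangle\ge0$ and $\langle h,B\rangle\ge0$ on $\mathcal K$, with equality at $(P,Q)$. By scaling, the inequalities extend to all nonnegative polynomials of degrees at most $m$ and $n$, respectively. Then (2) gives admissibility.

(ii) Let $(\Psi',g',h')$ be admissible. Applying (7) to this triple and to $(P,Q)$ gives

$$s-\mathbb J(\Psi',g')\ge D(P\|Q\Psi')\ge0 .$$

If $\mathbb J(\Psi',g')=s$, then $\Psi'=P/Q$ almost everywhere. Now (3), (4) and the value $s$ determine $h'=h$ and $g'=g$.

(iii) If $Q$ vanished at a point $\theta_0$ where $P$ does not, then $\Psi$ would exceed a positive multiple of $1/|\theta-\theta_0|$ near $\theta_0$, contradicting integrability. Hence $Q>0$ if $P$ and $Q$ have no common zero, and in particular if $P>0$. When $Q>0$, we have $Q\pm\varepsilon\cos k\theta\ge0$ for small $\varepsilon>0$ and $k=0,\dots,n$. Therefore

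$$0\le\langle h,Q\pm\varepsilon\cos k\theta\rangle=\pm\varepsilon h_k,$$

and $h=0$. In the same way, $P>0$ gives $g=0$.

For the converse, let $(P,Q)\in\mathcal K$ and suppose that $(P/Q,0,0)$ satisfies (3) and (4). By (7), $\mathbb S\ge\mathbb J(P/Q,0)$ on $\mathcal K$, with equality at $(P,Q)$. ∎

## V. RELATION TO COVARIANCE AND CEPSTRAL MATCHING

In [2], [3] and [5] the numbers $r_k$ and $c_k$ may be prescribed independently of one another, and the dual functional is optimized over an unbounded set. That setting is more general than ours. Here both sequences come from one density, so the cost is a divergence with a nonnegative integrand. This is why Fatou's lemma settles existence and why (7) can take the place of a duality theorem.

The covariance slack $h$ has a known counterpart. For a fixed numerator it appears in [5, Theorem 2.1] as the moment sequence of a singular measure carried by the zeros of $Q$. The same paper points out that, with prescribed data, joint optimization over $P$ and $Q$ can end on the boundary without covariance matching [5, Sections 2.1 and 5]. The example below follows that observation and the boundary example given there. It shows that the failure persists when all the data come from a single smooth, positive density, as in [1].

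The argument of [1] for $h=0$ passes to the limit in the covariance equations of the regularized problem, in its equation (22a). Convergence of the coefficients of $P$ and $Q$ does not justify this step when the limiting denominator vanishes on the circle.

## VI. A CASE STUDY: FAILURE OF COVARIANCE MATCHING

The following computation does not use Theorems 1 and 3.

**Proposition 5:** Let $m=n=1$, and suppose that $r_1>0\ge c_1$. Then the only minimizer is

$$P=1-\cos\theta,\qquad Q=\frac{1-\cos\theta}{r_0-r_1}.\tag{8}$$

Its ratio is the constant $r_0-r_1$, which matches neither $r_0$ nor $r_1$.

*Proof:* Note that $r_0-r_1=\int(1-\cos\theta)\Phi>0$. For $(P,Q)\in\mathcal K$ we have $q_0>0$ and

$$\mathbb S(P,Q)=D(P\|Q/q_0)-\log q_0-c_0-p_1c_1 .$$

Nonnegativity gives $p_1\ge-1$ and $q_1\ge-q_0$. Hence $-p_1c_1\ge c_1$ and

$$1=q_0r_0+q_1r_1\ge q_0(r_0-r_1).$$

It follows that

$$\mathbb S(P,Q)\ge\log(r_0-r_1)-c_0+c_1 .$$

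Equality requires $q_1=-q_0$ and $P=Q/q_0$, which together with the normalization give (8). That pair does attain the bound. ∎

The hypotheses are satisfied by

$$\Phi=\frac{|3+e^{2i\theta}+e^{3i\theta}|^2}{11}=1+\frac{2\cos\theta+6\cos2\theta+6\cos3\theta}{11}.$$

Here $r_0=1$ and $r_1=1/11$. The function $3+z^2+z^3$ has no zero in the closed unit disc, and the Taylor series of its logarithm has no linear term. Thus $\Phi>0$ and $c_1=0$.

The optimal ratio is the constant $10/11$. Its covariance lags are $(10/11,\,0)$, whereas those of $\Phi$ are $(1,\,1/11)$. In the notation of Theorem 3, $h=(1/11,\,1/11)$ and $g=0$. The minimizer is unique although it is not coprime, so the example also shows that the hypothesis $P>0$ cannot be dropped from Theorem 1(v).

## VII. CONCLUDING REMARKS

The structure of the set of minimizers follows from the identity (1) and from concavity of the cost under a change of common factor. The optimality conditions follow from the same identity and Lemma 4. In their corrected form they treat numerator and denominator alike. The cepstral coefficients can be missed only if $P$ vanishes somewhere on the circle, and the covariance lags only if $Q$ does.
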